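# Learning Local Mixed Equilibria in Continuous Zero-Sum Games Takes Exponentially Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of learning equilibria in smooth two-player zero-sum games whose payoffs need not be convex or concave. Mixed strategies make every such game bilinear. Global equilibria remain out of reach, since finding them includes global optimization, but one may hope that mixing allows gradient methods to find *local* equilibria quickly. We prove that it does not. On a $d$-dimensional cube, every randomized or quantum algorithm needs $2^{\Omega(\sqrt d)}$ rounds of derivative queries to produce mixed strategies that are first-order stationary to inverse polynomial accuracy. The bound survives exponentially many queries per round and arbitrary correlation between the players. For correlated play we give a complementary upper bound by nested Dual Averaging, so that its dimension-free query complexity is $\exp(\varepsilon^{-\Theta(1)})$. We then derive three consequences. Approximate rest points of mean-field Langevin descent-ascent on the torus are exponentially hard to sample. Nash equilibria of constant accuracy are exponentially hard to find even when gradient ascent computes near-best responses to all mixed strategies. Finally, for payoffs given as programs, the problem is as hard as Sink-of-Verifiable-Line.

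## 1 Introduction

Regret minimization turns the minimax theorem into an algorithm. Balandat, Krichene, Tomlin and Bayen (2016) carried this principle over to continuous zero-sum games by running Dual Averaging on probability distributions. Their bounds need no convexity, and the number of iterations is polynomial in the dimension. Each iteration, however, samples from a Gibbs distribution that need not be log-concave.

Much subsequent work implements this idea with particles that follow gradients (Hsieh et al., 2019; Domingo-Enrich et al., 2020). Wang and Chizat (2024) asked whether the basic such method, mean-field Langevin descent-ascent, converges. It is now known to be locally stable (Seo et al., 2026) and to admit oscillating solutions (Mourrat and Pillaud-Vivien, 2026). Variants with two timescales or averaged gradients do converge (Lu, 2023; Kim et al., 2024), at rates governed by log-Sobolev constants that can be exponentially small.

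Slow convergence to a *global* equilibrium is unavoidable, even with one player. But a single player can reach a stationary point in polynomially many gradient steps. Can two players in a zero-sum game do the same, if they may use mixed strategies? We show that no algorithm can.

The closest earlier results concern pure strategies. Daskalakis, Skoulakis and Zampetakis (2021) proved hardness of local min-max optimization when the players' constraints are coupled. For product constraints, Bernasconi and Castiglioni (2026) proved PPAD-hardness, and Bernasconi, Castiglioni, Celli and Hollender (2026) proved an exponential query bound. These results do not imply ours, because mixing enlarges the set of solutions and restores the minimax theorem. Conversely, our theorem contains an exponential query bound for pure strategies. To our knowledge, it is the first such bound for mixed or correlated stationarity in zero-sum games. Weaker correlated notions, with restricted families of deviations, are tractable (Cai et al., 2024).

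Our construction is a smooth version of the classical game in which the larger number wins. Each number is protected by secret keys, which can only be discovered in sequence. The main step is an inequality showing that against *every* mixed strategy, *every* approximately stationary action usually names the larger number, unless both players name the largest one. The players cannot both satisfy this until the last key is found.

Several ingredients have precedents. Hazan and Koren (2016) used hidden sequences of improving responses to prove lower bounds for games with optimization oracles. Trees with depth-dependent rewards appear in the swap-regret lower bounds of Dagan et al. (2024) and Peng and Rubinstein (2024). Our upper bound is a localized version of the algorithms in those two papers.

Section 2 defines the problem and states the lower and upper bounds. Section 3 constructs the hard game, and Section 4 gives the three consequences. The proofs are collected in Appendix A.

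## 2 Local Equilibria in Continuous Two-Player Zero-Sum Games

### 2.1 Preliminaries

Let $X,Y\subset\mathbb R^d$ be compact and convex. Player 1 chooses $x\in X$ to maximize a $C^2$ payoff $u(x,y)$, and player 2 chooses $y\in Y$ to minimize it. We write $u(x,\nu)=\int u(x,y)\,d\nu(y)$, and similarly for $u(\mu,y)$. The game is *normalized* if $X$ and $Y$ have Euclidean diameter at most $1$ and
$$|u|\le1,\qquad \|\nabla u\|_2\le1,\qquad\|\nabla^2u\|_{\rm op}\le1 .$$

The first-order incentives to deviate are
$$g_1(x,\nu)=\max_{x'\in X}\langle\nabla_xu(x,\nu),x'-x\rangle,\qquad g_2(\mu,y)=\max_{y'\in Y}\langle\nabla_yu(\mu,y),y-y'\rangle .$$

**Definition 1 (Stationary Play).** Let $\sigma$ be a probability measure on $X\times Y$. Denote the conditional law of $y$ given $x$ by $\nu_x$, and that of $x$ given $y$ by $\mu_y$. We call $\sigma$ *$\varepsilon$-stationary* if
$$\operatorname{Gap}(\sigma):=\mathbb E_\sigma\big[g_1(x,\nu_x)+g_2(\mu_y,y)\big]\le\varepsilon .$$

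Dirac measures give the usual first-order equilibria in pure strategies. Product measures $\mu\otimes\nu$ give mixed strategies whose actions are, on average, stationary against the opponent's mixture. General measures give the correlated version. Every mixed Nash equilibrium has gap zero.

**Example 1 (One Player).** Fix $\nu$ in a normalized game, and let $x^+$ be the projection of $x+\nabla_xu(x,\nu)$ onto $X$. The projection inequality gives
$$\|x^+-x\|_2^2\le g_1(x,\nu)\le2\|x^+-x\|_2 .$$
The step increases the payoff by at least $\|x^+-x\|_2^2/2$. Hence projected gradient ascent reaches $g_1\le\varepsilon$ in $O(\varepsilon^{-2})$ steps from any starting point.

A *query* at $(x,y)$ returns $u(x,y)$ and its derivatives of all available orders. An algorithm works in rounds, and the queries in a round may depend on all earlier answers. Computation and memory are unrestricted. A quantum algorithm uses the standard reversible oracle, with points and answers encoded to any finite precision.

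An algorithm *produces* $\sigma$ if it ends by drawing a pair from $\sigma$. The measure may be explicit, such as a list of weighted particles. It may also be implicit, as the conditional law of the output given $u$ and any part of the algorithm's classical history.

### 2.2 A General Lower Bound

Call an algorithm *$n$-bounded* if it uses at most $2^n-2$ rounds, with at most $2^n$ queries in each.

**Theorem 2 (Lower Bound for Stationary Play).** *Let $n\ge4$ and $d=8n^2$. There is a distribution over normalized $C^\infty$ games, with $X=Y$ a $d$-dimensional cube and $u(x,y)=-u(y,x)$, such that every $n$-bounded randomized or quantum algorithm produces a $10^{-5}d^{-4}$-stationary measure with probability at most $2^{-n}$.*

The algorithm may control both players. The theorem therefore covers particle methods with any step sizes, timescale separation, momentum, noise, reweighting or averaging. It also covers double oracle methods whose responses are computed from derivatives.

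### 2.3 Nested Dual Averaging

For correlated play, exponential dependence on the accuracy is also sufficient. Fix integers $k\ge2$ and $b=k^2$, and index rounds by the words in $[b]^k$ in lexicographic order. Player 1 attaches an action $x_\alpha$ to each word $\alpha$ of length at most $k$, with $x_\emptyset$ arbitrary. In round $t$, she plays the uniform distribution $\mu_t$ on the actions attached to the $k$ proper prefixes of $t$.

Let $\nu_\alpha$ be the opponent's average strategy over rounds with prefix $\alpha$. The actions are defined by
$$x_{\alpha j}=\operatorname{Proj}_X\Big(x_\alpha+\frac1{2\sqrt b}\sum_{i<j}p_{\alpha i}\Big),\qquad p_{\alpha i}=\nabla_xu(x_{\alpha i},\nu_{\alpha i})-(x_{\alpha i}-x_\alpha).\tag{1}$$
Player 2 does the same with payoff $-u$.

**Theorem 3 (Dimension-Free Upper Bound).** *In every normalized game, the average play $\sigma=b^{-k}\sum_t\mu_t\otimes\nu_t$ satisfies $\operatorname{Gap}(\sigma)\le\sqrt{80/k}$. Each round uses $k^2$ queries.*

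**Corollary 4.** *Let $q(\varepsilon)$ be the number of queries needed to produce an $\varepsilon$-stationary measure with probability $1/2$, in the worst case over normalized games of all dimensions. There are constants $c,C>0$ such that, for small $\varepsilon$,*
$$\exp\big(c\,\varepsilon^{-1/8}\big)\le q(\varepsilon)\le\exp\big(C\varepsilon^{-2}\log(1/\varepsilon)\big).$$

**Remark 5.** The lower bound applies to pure, mixed and correlated play, while the upper bound uses correlation. We do not know whether product measures admit a dimension-free upper bound. We also do not know whether $\sqrt d$ is the best exponent in Theorem 2.

## 3 A Game in Which Stationary Actions Win

### 3.1 Construction

Fix integers $m\ge n\ge1$ and a number $h\ge n$. Put
$$d=mn,\qquad N=2^n-1,\qquad\delta=\frac1{8m}.$$
Consider the complete binary tree of depth $n$. Its leaves are the integers $0,\dots,N$, written in binary with the most significant bit first. Its internal nodes are the binary words $w$ of length $|w|<n$.

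The *index* $\iota(w)$ is the first leaf in the right subtree of $w$, namely $w10\cdots0$. This is a bijection from internal nodes to $\{1,\dots,N\}$. Give the internal nodes distinct *keys* $\pi_w\in\{-1,1\}^m$.

An action is $x=(x_0,\dots,x_{n-1})\in[-1,1]^d$, with one block $x_k\in[-1,1]^m$ for each depth. Define
$$D_w(x)=\|x_{|w|}-\pi_w\|_1=m-\langle x_{|w|},\pi_w\rangle,\qquad a_w(x)=\phi\big(1-D_w(x)\big),$$
where $\phi(z)=e^{1-1/z}$ for $z>0$ and $\phi(z)=0$ otherwise. Note that $D_w$ is affine on the cube.

An action generates a random leaf. Start at the root and, at each node $w$, turn right with probability $a_w(x)$ and left otherwise. Thus a right turn is possible only near the corresponding key.

For leaves $(s,t)\ne(N,N)$, define their *pivot* $w(s,t)$ as follows:

- If $s\ne t$, it is their longest common prefix.
- If $s=t$, it is the last node at which they turn left. This node has index $s+1$.

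In both cases the two leaves lie below the pivot, and $\min(s,t)$ turns left there. With $w=w(s,t)$, set
$$R_{x,y}(s,t)=\operatorname{sgn}(s-t)\,(h-|w|)-\delta\,\mathbf 1_{s\le t}\,D_w(x)+\delta\,\mathbf 1_{t\le s}\,D_w(y),\tag{2}$$
and let $R_{x,y}(N,N)=0$. The first term is the *stake*, which the larger number wins. The other terms are *fines*: a player who does not win pays for her distance from the key at the pivot.

The payoff of the game is
$$u(x,y)=\mathbb E\,R_{x,y}(S,T),\tag{3}$$
where $S$ and $T$ are generated independently by $x$ and $y$.

**Lemma 6 (Smoothness).** *The payoff (3) is $C^\infty$ and antisymmetric. For every $v\in\mathbb R^{2d}$,*
$$|u|\le h+\tfrac14,\qquad|\partial_vu|\le4h\|v\|_1,\qquad|\partial_v^2u|\le30h\|v\|_1^2 .$$

### 3.2 Stationary Actions

The fines point toward missing keys. The stakes decrease with depth, so turning right is profitable whenever the opponent visits the same node, whatever happens further down. Together these features give our main inequality.

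**Theorem 7 (Stationary Actions Win).** *Let $K=250dh$. Let $x$ be any action and $\nu$ any mixed strategy, and let $S$ and $T$ be generated independently by $x$ and by $y\sim\nu$. Then*
$$\Pr(S\le T,\ S\ne N)\le K\,g_1(x,\nu).\tag{4}$$

**Corollary 8.** *For every measure $\sigma$ on pairs of actions, the leaves generated by $(x,y)\sim\sigma$ satisfy*
$$\Pr(S=T=N)\ge1-K\operatorname{Gap}(\sigma).$$

### 3.3 Hiding the Keys

A pair $(x,y)$ *exposes* $\pi_w$ if $D_w(x)<1$ or $D_w(y)<1$. The signs of the corresponding block then equal $\pi_w$. A pair that can generate leaf $N$ exposes the key of index $N$.

**Proposition 9.** *Let $n\ge4$ and $m=8n$. Let the first $n$ coordinates of $\pi_w$ encode $\iota(w)$, and choose all remaining coordinates of all keys independently and uniformly. For every $h\ge n$, the output of an $n$-bounded randomized or quantum algorithm exposes the key of index $N$ with probability at most $2^{-n-1}$.*

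## 4 Consequences

### 4.1 A Game With Easy Best Responses

Take $n$ and the keys as in Proposition 9. Fix $0<\tau\le1$, and put $h=4n/\tau$ and $\tilde u=u/h$. Then $|\tilde u|\le5/4$, and its first and second derivatives are bounded by polynomials in $d$, uniformly in $\tau$.

**Corollary 10.** *In the game $\tilde u$:*

1. *Against every mixed strategy, projected gradient ascent from any starting point finds a $\tau$-best response in $\operatorname{poly}(d/\tau)$ steps.*
2. *Every $n$-bounded algorithm has probability at most $2^{-n}$ of producing $\mu\otimes\nu$ with*
$$\max_x\tilde u(x,\nu)-\min_y\tilde u(\mu,y)\le\tfrac12 .$$

Thus Nash equilibria can be hard to learn even when all local optima of all best-response problems are nearly global.

### 4.2 Langevin Descent-Ascent on the Torus

Consider a smooth payoff $F$ on $\mathbb T^d\times\mathbb T^d$ and an inverse temperature $\beta$. For densities $\rho_1,\rho_2$, define the total relative Fisher information
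$$\mathcal I_\beta=\int\big\|\nabla\log\rho_1-\beta\nabla F(\cdot,\rho_2)\big\|_2^2\,\rho_1+\int\big\|\nabla\log\rho_2+\beta\nabla F(\rho_1,\cdot)\big\|_2^2\,\rho_2 .$$
The rest points of mean-field Langevin descent-ascent, at any ratio of speeds, are the solutions of $\mathcal I_\beta=0$.

For a fixed smooth potential, Langevin Monte Carlo reaches small Fisher information in polynomially many steps, with no log-Sobolev assumption (Balasubramanian et al., 2022). That guarantee has no analogue for games.

**Corollary 11.** *Take $n$ and the keys as in Proposition 9, let $h=n$, and set*
$$F(\theta,\theta')=\frac{u(\cos\theta,\cos\theta')}{30n},$$
*with cosines taken coordinatewise. There is an absolute constant $C$ such that, for every $\beta\ge Cd^{12}$, an $n$-bounded algorithm produces $\rho_1\otimes\rho_2$ with $\mathcal I_\beta\le1$ with probability at most $2^{-n}$.*

This statement covers every implementation with finitely many queries. It makes no claim about the idealized flow with infinitely many particles.

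### 4.3 Games Given as Programs

An instance of *Sink-of-Verifiable-Line* consists of a string $v_0$, an integer $J$ in binary, and circuits $\mathsf{Succ}$ and $\mathsf{Ver}$. Write $v_i=\mathsf{Succ}^i(v_0)$. It is promised that, for $1\le i\le J$, $\mathsf{Ver}(i,v)$ accepts exactly when $v=v_i$. The task is to find $v_J$. This problem is hard under cryptographic assumptions (Bitansky et al., 2015).

**Corollary 12.** *Sink-of-Verifiable-Line reduces in randomized polynomial time to sampling from an $\varepsilon$-stationary measure of a normalized zero-sum game on cubes. Here $1/\varepsilon$ is polynomial, and the payoff and its gradient are given by a polynomial-time evaluation program.*

## Appendix A. Proofs

The function $\phi$ is $C^\infty$, and all its derivatives vanish on $(-\infty,0]$. For $0<z\le1$ and $t=1/z$, we have $\phi'=t^2e^{1-t}$ and $\phi''=(t^4-2t^3)e^{1-t}$. Also $1-\phi(z)\le(1-z)/z$. It follows that on $(-\infty,1]$,
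$$0\le\phi'\le\tfrac32,\qquad|\phi''|\le7,\qquad\phi(z)\big(1-\phi(z)\big)\le(1-z)\,\phi'(z).\tag{5}$$
Since $0\le D_w\le2m$, the net fine in (2) always lies in $[-\tfrac14,\tfrac14]$.

### Proof of Lemma 6

The payoff is a polynomial in the smooth functions $a_w$ and $D_w$. Antisymmetry follows from (2). For fixed $(s,t)$, the function $R_{x,y}(s,t)$ is affine in $(x,y)$, and with $V=\|v\|_1$ it satisfies
$$|R|\le h+\tfrac14,\qquad|\partial_vR|\le V/8 .$$

The law of $(S,T)$ is a product of $2n$ transition kernels, each depending on one block. Let $V_i$ be the $\ell_1$-norm of the corresponding block of $v$. By (5), each row of the first derivative of the $i$-th kernel has $\ell_1$-norm at most $3V_i$. For the second derivative the bound is $14V_i^2$.

The first two derivatives of the law therefore have $\ell_1$-norms at most $3V$ and $(3V)^2+14V^2=23V^2$. The product rule gives
$$|\partial_vu|\le3V\big(h+\tfrac14\big)+\tfrac V8\le4hV,\qquad|\partial_v^2u|\le23V^2\big(h+\tfrac14\big)+\tfrac34V^2\le30hV^2.\qquad\blacksquare$$

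### Proof of Theorem 7

Fix $x$ and $\nu$. Abbreviate $D_w=D_w(x)$, $a_w=a_w(x)$, $\phi'_w=\phi'(1-D_w)$ and $g=g_1(x,\nu)$. Let $P(w)$ and $Q(w)$ be the probabilities that $S$ and $T$, respectively, pass through $w$. Define
$$M_w=P(w)Q(w),\qquad r_w=\Pr\big(S\le T,\ S\ne N,\ w(S,T)=w\big).$$
The left side of (4) is $\sum_wr_w$. On the event defining $r_w$, both leaves pass through $w$ and $S$ turns left there. Hence
$$r_w\le M_w(1-a_w).\tag{6}$$

*Step 1: the gradient is a nonnegative combination of keys.* Regard $u(x,\nu)$ as a function of the separate variables $D_w$, and put $c_w=-\partial u/\partial D_w$. By the chain rule,
$$\nabla_{x_k}u(x,\nu)=\sum_{|w|=k}c_w\pi_w,\qquad c_w=\delta r_w+\phi'_wP(w)\Delta_w .$$
Here $\Delta_w$ is the expected value of $R$ when player 1's walk starts at $w1$, minus its expected value when that walk starts at $w0$.

To bound $\Delta_w$, fix $y$ and $t$, a leaf $s$ below $w0$, and a leaf $s'$ below $w1$.

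- If $t$ is not below $w$, then $(s,t)$ and $(s',t)$ have the same pivot and the same winner. So $R(s',t)=R(s,t)$.
- If $t$ is below $w0$, the stake at $(s',t)$ is $h-|w|$. The stake at $(s,t)$ has absolute value at most $h-|w|-1$.
- If $t$ is below $w1$, the stake at $(s,t)$ is $-(h-|w|)$. The stake at $(s',t)$ has absolute value at most $h-|w|-1$.

In the last two cases the difference of stakes lies in $[1,2h-1]$, and the fines change it by at most $1/2$. Thus $\frac12Q(w)\le\Delta_w\le2hQ(w)$. Together with (5) and (6), this gives
$$\delta r_w+\tfrac12M_w\phi'_w\ \le\ c_w\ \le\ \delta M_w+2hM_w\phi'_w\ \le\ 4hM_w.\tag{7}$$

*Step 2: one test direction at each depth.* Since the cube is a product, $g=\sum_kG_k$, where
$$G_k=\max_{z\in[-1,1]^m}\langle\nabla_{x_k}u(x,\nu),z-x_k\rangle\ge0 .$$
At depth $k$, choose a node $v=v_k$ maximizing $M_v$, and put
$$E_k=\sum_{|w|=k,\ w\ne v}M_w .$$
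We have $\langle\pi_v,\pi_v-x_k\rangle=D_v$, and $|\langle\pi_w,\pi_v-x_k\rangle|\le D_v$ for every $w$. Choosing $z=\pi_v$ yields
$$G_k\ge D_v\Big(c_v-\sum_{|w|=k,\ w\ne v}c_w\Big).\tag{8}$$

We claim that
$$M_va_v(1-a_v)\le2(G_k+\delta E_k).\tag{9}$$
If $D_v\ge1$, then $a_v=0$ and the claim is trivial.

Suppose that $D_v<1$. Distinct keys have $\ell_1$-distance at least $2$, so every other node $w$ at this depth has $D_w>1$. Hence $\phi'_w=0$, and (7) gives $c_w\le\delta M_w$. Now (7) and (8) imply
$$\tfrac12M_vD_v\phi'_v\le D_vc_v\le G_k+\delta E_k .$$
The last inequality in (5) proves (9).

*Step 3: the other nodes have little weight.* For every node, $M_{w0}+M_{w1}\le M_w$. Moreover,
$$\min(M_{v0},M_{v1})\le M_v\min(a_v,1-a_v)\le2M_va_v(1-a_v).$$
The quantity $E_{k+1}$ is at most the total weight at depth $k+1$ with the heavier child of $v$ omitted. By (9),
$$E_{k+1}\le E_k+\min(M_{v0},M_{v1})\le(1+4\delta)E_k+4G_k .$$
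Since $E_0=0$ and $4\delta\le1/(2n)$, we obtain
$$E_k\le4\sqrt e\,g\le7g\qquad(0\le k<n).\tag{10}$$

*Step 4: conclusion.* If $D_v\le1/2$, then $a_v\ge1/e$. By (6), (9) and (10),
$$r_v\le2e(G_k+\delta E_k)\le12g .$$
If $D_v>1/2$, then (7), (8) and (10) give
$$\delta r_v\le c_v\le2G_k+4hE_k\le30hg .$$
In either case $r_v\le240mhg$. By (6), the other nodes at depth $k$ contribute at most $E_k\le7g$ to $\sum_wr_w$. Summing over the $n$ depths gives $\sum_wr_w\le250mnh\,g$. $\blacksquare$

### Proof of Corollary 8

Given $x$, the leaf $S$ is independent of $(y,T)$, and $y$ has law $\nu_x$. Averaging (4) gives
$$\Pr(S\le T,\ S\ne N)\le K\,\mathbb E\,g_1(x,\nu_x).$$
Antisymmetry gives $g_2(\mu,y)=g_1(y,\mu)$, so likewise
$$\Pr(T\le S,\ T\ne N)\le K\,\mathbb E\,g_2(\mu_y,y).$$
The union of these two events is the complement of $\{S=T=N\}$. $\blacksquare$

### Proof of Proposition 9

For $1\le j\le N$, define $u^{(j)}$ by (3), with $a_w$ replaced by zero whenever $\iota(w)\ge j$. We need three facts.

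(a) *The function $u^{(j)}$ depends only on keys of index at most $j$.* The last right turn on the path to a leaf $s>0$ occurs at the node of index $s$. Hence the modified walks reach only leaves smaller than $j$. The pivot of two distinct such leaves has index at most $\max(s,t)<j$. The pivot of two equal ones has index $s+1\le j$.

(b) *At a point exposing no key of index at least $j$, all derivatives of $u$ and $u^{(j)}$ agree.* Each term of $u-u^{(j)}$ has a factor $a_w(x)$ or $a_w(y)$ with $\iota(w)\ge j$. At such a point, this factor vanishes together with all its derivatives.

(c) *A point independent of the keys of index at least $j$ exposes one of them with probability at most $p:=2^{-6n}$.* Each of its $2n$ blocks identifies at most one node through its first $n$ signs. It must then match $7n$ independent signs, and $2n\,2^{-7n}\le p$.

Consider an *ideal run*, in which round $j$ is answered using $u^{(j)}$. By (a), the queries in round $j$ are independent of the keys of index at least $j$. Let $J\le N-1$ be the number of rounds, and let $B=2^n$. The ideal output is independent of the key of index $N$. By (c), it exposes that key with probability at most $p$.

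For a randomized algorithm, use the same coins in the real and ideal runs. By (b) and (c), the runs differ with probability at most $JBp$. The required probability is thus at most $(JB+1)p\le2^{-4n}$.

For a quantum algorithm we use the hybrid argument of Bennett et al. (1997). Defer all measurements, and let $\psi_j$ be the ideal state before round $j$. Let $\Pi_j$ project onto batches of queries that expose a key of index at least $j$. By (c), $\mathbb E\|\Pi_j\psi_j\|^2\le Bp$.

By (b), the real and ideal query operators agree on the kernel of $\Pi_j$. Replacing the operators one round at a time bounds the distance between the final states by $2\sum_j\|\Pi_j\psi_j\|$. This distance also bounds the difference in the probability of any output event. The required probability is therefore at most
$$p+2J\sqrt{Bp}\le2^{1-3n/2}\le2^{-n-1}.\qquad\blacksquare$$

### Proof of Theorem 2

Use the keys of Proposition 9, with $h=n$. Shrink each cube by the factor $2\sqrt d$, so that its diameter is $1$. This change of variables preserves gaps.

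A Euclidean unit vector in the new coordinates corresponds to a vector with $\|v\|_1^2\le8d^2$ in the old ones. By Lemma 6, dividing the payoff by $240hd^2$ therefore normalizes the game.

Suppose that $\sigma$ is $10^{-5}d^{-4}$-stationary in the normalized game. Since $h^2=d/8$, its gap in the original game satisfies
$$K\operatorname{Gap}(\sigma)\le250dh\cdot240hd^2\cdot10^{-5}d^{-4}<\tfrac12 .$$
By Corollary 8, a sample from $\sigma$ exposes the key of index $N$ with probability at least $1/2$. By Proposition 9, the algorithm produces such a $\sigma$ with probability at most $2^{-n}$. $\blacksquare$

### Proof of Theorem 3

We use the Euclidean case of the Dual Averaging regret bound of Balandat et al. (2016). If $x_0\in X$ and $x_j=\operatorname{Proj}_X(x_0+\eta\sum_{i<j}p_i)$, then for every $x\in X$,
$$\sum_{j=1}^b\langle p_j,x-x_j\rangle\le\frac{\|x-x_0\|_2^2}{2\eta}+\eta\sum_{j=1}^b\|p_j\|_2^2 .$$

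Fix a word $\alpha$ with $|\alpha|<k$. The functions
$$x\mapsto u(x,\nu_{\alpha j})-\tfrac12\|x-x_\alpha\|_2^2$$
are concave, and their gradients have norm at most $2$. Rule (1) thus has regret at most $3\sqrt b$ on them. Dropping the nonpositive penalty at the points $x_{\alpha j}$ gives
$$\frac1b\sum_ju(x_{\alpha j},\nu_{\alpha j})\ge\max_{x\in X}\Big[u(x,\nu_\alpha)-\tfrac12\|x-x_\alpha\|_2^2\Big]-\frac3k .$$

Put $g_\alpha=g_1(x_\alpha,\nu_\alpha)\in[0,1]$, and let $x'$ attain this gap. At $x=x_\alpha+\lambda(x'-x_\alpha)$, the bracket is at least $u(x_\alpha,\nu_\alpha)+\lambda g_\alpha-\lambda^2$. Taking $\lambda=g_\alpha/2$ yields
$$\frac1b\sum_ju(x_{\alpha j},\nu_{\alpha j})-u(x_\alpha,\nu_\alpha)\ge\frac{g_\alpha^2}4-\frac3k .$$

Average over the words of each length, and sum over lengths $0,\dots,k-1$. The left side telescopes to at most $2$. If $\alpha$ is a uniformly random proper prefix of a uniformly random round, it follows that $\mathbb E\,g_\alpha^2\le20/k$.

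Under $\sigma$, player 1 uses $x_\alpha$ for just such an $\alpha$, and the conditional law of $y$ given $\alpha$ is $\nu_\alpha$. The function $g_1(x,\cdot)$ is convex, so conditioning only on $x$ cannot increase its expectation. Hence $\mathbb E\,g_1(x,\nu_x)\le\sqrt{20/k}$. The same bound holds for player 2.

Finally, $x_{\alpha j}$ depends only on rounds preceding those with prefix $\alpha j$. Actions attached to words of length $k$ are used only in the analysis. All other required gradients are obtained by querying the $k^2$ pairs of current actions in each round. $\blacksquare$

### Proof of Corollary 4

For the upper bound, take $k=\lceil80/\varepsilon^2\rceil$ in Theorem 3. This uses $k^{2k+2}$ queries. For the lower bound, apply Theorem 2 with the largest $n$ satisfying $10^{-5}(8n^2)^{-4}\ge\varepsilon$. $\blacksquare$

### Proof of Corollary 10

By (2), $|R/h-\operatorname{sgn}(s-t)|\le n/h=\tau/4$. For all leaves,
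$$\mathbf 1_{t\ne N}-2\cdot\mathbf 1_{s\le t,\ s\ne N}\ \le\ \operatorname{sgn}(s-t)\ \le\ \mathbf 1_{t\ne N}.$$
Theorem 7 therefore gives
$$\max_{x'}\tilde u(x',\nu)-\tilde u(x,\nu)\le\tau/2+2K\,g_1(x,\nu),$$
where $g_1$ refers to $u$. By Lemma 6 and Example 1, gradient ascent reaches $g_1\le\tau/(4K)$ in $\operatorname{poly}(d/\tau)$ steps. This proves the first claim.

Some action generates $N$ with certainty, namely the one whose blocks are the keys on the rightmost path. Using it as a deviation for each player gives
$$\max_x\tilde u(x,\nu)-\min_y\tilde u(\mu,y)\ge\Pr(T\ne N)+\Pr(S\ne N)-\tau/2 .$$
If the left side is at most $1/2$, then one of the players generates $N$ with probability at least $1/2$. Proposition 9 proves the second claim. $\blacksquare$

### Proof of Corollary 11

The cosine substitution creates new critical points. The next lemma shows that a density with small Fisher information gives little weight to those that are not stationary on the cube.

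**Lemma 13.** *Let $U\in C^2([-1,1]^d)$ satisfy $|\partial_iU|,|\partial_i^2U|\le1$ for all $i$, and put $V(\theta)=U(\cos\theta)$. Suppose that $\beta\ge20$ and $\int\|\nabla\log\rho-\beta\nabla V\|_2^2\,\rho\le1$. Then*
$$\mathbb E_{\theta\sim\rho}\max_{z\in[-1,1]^d}\langle\nabla U(\cos\theta),z-\cos\theta\rangle\le50d\,\beta^{-1/4}.$$

*Proof.* Let $\gamma=(20/\beta)^{1/4}\le1$. Fix a coordinate $i$, write $\partial$ for $\partial/\partial\theta_i$, and put $p=\partial_iU(\cos\theta)$. Let $s$ be $p/\gamma$ clipped to $[-1,1]$, and define
$$W=1+\gamma^2+s\cos\theta_i,\qquad\xi=-\frac{s\sin\theta_i}{W},\qquad A=\xi\,\partial V=\frac{sp\sin^2\theta_i}{W}.$$
Since $sp\ge\gamma s^2$ and $W\ge\gamma^2$, we have $A\ge\gamma^3\xi^2$. The function $\xi$ is Lipschitz, so integration by parts gives
$$\mathbb E[\partial\xi+\beta A]=\mathbb E\big[\xi(\beta\,\partial V-\partial\log\rho)\big]\le\mathbb E\xi^2+\tfrac14.\tag{11}$$

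Almost everywhere, $|\partial s|\le|\sin\theta_i|/\gamma$ and
$$\partial\xi=\frac{1+\gamma^2}{W}-1-\xi^2-\frac{(1+\gamma^2)\sin\theta_i}{W^2}\,\partial s .$$
Considering $|s|\ge1/2$ and $|s|<1/2$ separately shows that $\sin^2\theta_i/W^2\le4(1+\xi^2)$. Hence
$$\partial\xi\ge\frac1W-\Big(1+\frac8\gamma\Big)(1+\xi^2).$$
Insert this into (11). The terms in $\xi^2$ are absorbed by $\frac\beta2A\ge\frac{10}\gamma\xi^2$, leaving
$$\mathbb E\frac1W+\frac\beta2\,\mathbb EA\le\frac{10}\gamma .$$

Coordinate $i$ contributes $|p|-p\cos\theta_i$ to the maximum in the lemma. If $|p|<\gamma$, this is at most $2\gamma$. Otherwise $s=\operatorname{sgn}p$, and
$$(1-s\cos\theta_i)W\le\sin^2\theta_i+2\gamma^2,$$
so the contribution is at most $A+2\gamma^2/W$. Its expectation is thus at most $2\gamma+\gamma^3+20\gamma\le23\gamma$. Sum over $i$ and use $23\cdot20^{1/4}<50$. $\blacksquare$

Now suppose that $\mathcal I_\beta\le1$, and let $\mu,\nu$ be the images of $\rho_1,\rho_2$ under the cosine map. By Lemma 6, we may apply Lemma 13 to $u(\cdot,\nu)/(30n)$ and to $-u(\mu,\cdot)/(30n)$. In the game $u$, this gives
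$$\operatorname{Gap}(\mu\otimes\nu)\le3000nd\,\beta^{-1/4}.$$
Since $K=250dn$ and $n^2=d/8$, the right side is at most $1/(2K)$ when $\beta\ge Cd^{12}$ with $C$ large enough. One query to $u$ answers one query to $F$. Corollary 8 and Proposition 9 complete the proof. $\blacksquare$

### Proof of Corollary 12

Choose the least $n$ with $N=2^n-1\ge J$, and extend the line by setting $v_i=v_J$ for $i>J$. Let $\pi_w$ encode the pair $(\iota(w),v_{\iota(w)})$ in signs. These keys are distinct and have a common length $m\ge n$. Take $h=n$.

At each depth, at most one node has $a_w(x)>0$. It can be identified from the signs of the block by one call to $\mathsf{Ver}$. Consequently each action generates at most $n+1$ leaves, and we can list them efficiently. All other leaves contribute zero to the payoff and its gradient, because $\phi$ is flat where it vanishes.

For two distinct listed leaves, the pivot's key can be read from the action that turned right. For equal leaves $s=t<N$, the label $v_s$ is either $v_0$ or can be read from the block at the last right turn. Then $v_{s+1}$, and hence the pivot's key, is obtained with at most one call to $\mathsf{Succ}$. Thus $u$ and $\nabla u$ can be evaluated in time polynomial in the instance size and the number of bits of precision.

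Lemma 6 normalizes the game at polynomial cost. By Corollary 8, for a suitable inverse polynomial $\varepsilon$, a sample from any $\varepsilon$-stationary measure exposes the key of index $N$ with probability at least $1/2$. Its signs reveal $v_J$, which $\mathsf{Ver}$ recognizes. $\blacksquare$
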